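\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\medskip}
\newcommand{\vac}{\square}
\newcommand{\aL}{\mathsf{L}}
\newcommand{\aR}{\mathsf{R}}

\title{Shifting the Checkers with Two Players:\\ Toads and Frogs Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two opponents take one color each and move only forward, the puzzle of shifting the checkers becomes the classical game Toads and Frogs. We prove that deciding the winner of this game is PSPACE-complete, where the row is written out square by square and the number of vacancies is not fixed. The problem remains hard for positions that arise by alternating play from a standard initial state, and for rows of length $n$ that are won or lost by a margin of $n^{1-\varepsilon}$ moves, for any fixed $\varepsilon>0$. The proof shows that sums of games with at most three leaves are PSPACE-complete even when the leaves are integers written in unary. Finally, we deduce that Amazons, with any number of amazons and burnt squares, is PSPACE-complete on a single row.
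\end{abstract}

\section{Introduction}

The first algorithmic question about a combinatorial game is whether it can be solved completely, by a formula or by a fast algorithm. For games played on a single row one tends to expect a positive answer. The usual hardness proofs lay out wires and gates on the board, and a row has no room for them.

We consider a game played on a row of $n$ squares. Each square holds a black checker $T$ (a toad), holds a white checker $F$ (a frog), or is a vacancy $\vac$. The player Left moves toads to the right, and the player Right moves frogs to the left. A checker may slide into the next square, or jump over one opposing checker, provided that it lands on a vacancy:
$$
\text{Left:}\quad T\vac\to\vac T,\quad TF\vac\to\vac FT;
\qquad\qquad
\text{Right:}\quad \vac F\to F\vac,\quad \vac TF\to FT\vac .
$$
The players alternate, and a player who cannot move loses. An \emph{initial state} is a row $T^a\vac^bF^c$, where exponents denote repetition. This is Guy's game Toads and Frogs, one of the opening examples of \emph{Winning Ways} \cite{ww}.

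The case of one vacancy is well understood. If a single player moves both colors and must exchange them, we have the puzzle of shifting the checkers, whose optimal solutions were described and counted by Wang, Wang, Wu and Zhu \cite{wwwz}. For two players, Thanatipanonda \cite{than} gave recurrences that evaluate rows with one vacancy in polynomial time. With more vacancies, formulas are known for special families \cite{ww,erickson,than}. Erickson \cite{erickson} conjectured in 1996 that the general game is NP-hard, and Hull proved this in 2000, as reported in \cite{than}. We know of no stronger lower bound. In this paper we determine the complexity of the general game: it is PSPACE-complete.

The closest earlier hardness results concern sums of abstract games. Morris \cite{morris} proved that such sums are PSPACE-complete. Yedwab \cite{yedwab} and Moews \cite{moews} reduced the summands to games with at most three leaves, and Wolfe \cite{wolfe} applied this approach to Go endgames. These reductions store a formula in the digits of numbers with many bits. We realize a three-leaf game by a row whose length is proportional to its leaves, and only up to a bounded error, so we cannot use such numbers. We therefore prove that the sums are hard already for integers written in unary. The formula is stored in the order in which the players get their turns. The same theorem applies to Amazons on one row; Amazons was known to be PSPACE-complete on two-dimensional boards \cite{fkub,hearn}.

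The remaining sections are arranged in the following way.

In Section 2 we realize three-leaf games by rows of checkers. In Section 3 we convert a quantified formula into a game of choosing signs. Section 4 simulates that game by a game with coins of small value, which gives the theorem on sums. In Section 5 we assemble the row, reach it from an initial state, and obtain the main result, Theorem~\ref{thmain}. Amazons is treated in Section 6, and Section 7 lists some remaining questions.

\section{Three-Leaf Games on a Row of Checkers}

We use the standard theory of finite games under normal play \cite{ww,siegel}. A game is written $G=\{G^L\mid G^R\}$, listing the options of Left and of Right. In a sum of games, a move is made in one summand. Game values form a partially ordered abelian group, in which $G\le0$ means that Left loses when she moves first, and $G\ge 0$ means that Right loses when he moves first. The group contains the dyadic rationals, called \emph{numbers}. An integer $x\ge0$ is a supply of $x$ free moves for Left, and $-x$ is such a supply for Right. We abbreviate $\{a\mid\{b\mid c\}\}$ to $\{a\,\|\,b\mid c\}$. We need three standard facts.

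\begin{itemize}
\item[(F1)] $G\le H$ if and only if there is no $G^L\ge H$ and no $H^R\le G$.
\item[(F2)] If every $G^L$ is at most some $H^L$, and every $H^R$ is at least some $G^R$, then $G\le H$. In particular, forbidding some moves of a player never helps that player.
\item[(F3)] For integers $a>b>c$ and $x$, we have $\{b\mid c\}+x=\{b+x\mid c+x\}$ and $\{a\,\|\,b\mid c\}+x=\{a+x\,\|\,b+x\mid c+x\}$.
\end{itemize}

We say that $G$ is \emph{within $d$} of $H$ if $H-d\le G\le H+d$. These errors add when games are added.

\subsection{Bounds on the value of a row}

We identify a row with its game. A row without frogs is an integer, namely the number of pairs consisting of a toad and a vacancy to its right. The symmetric statement holds for rows without toads. The first part of the next lemma is a known splitting rule \cite{erickson}.

\begin{lemma}\label{lewall}
For all rows $P_1,P_2$ we have $P_1\,TTFF\,P_2=P_1+P_2$. If no vacancy of $P_2$ lies to the left of a frog of $P_2$, then $P_1\,TT\,P_2\ge P_1$.
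\end{lemma}
\begin{pf}
No checker of $TTFF$ can ever move, and no other checker can jump over one of them. This gives the first claim. For the second, forbid Left to move the toads of $TT\,P_2$. Then Right never has a move in that part either, and the game that remains is $P_1$.
\end{pf}

The \emph{view} of a toad is the part of the row to its right, with all toads deleted. The \emph{weight} of the toad is the number of vacancies in its view that are not immediately preceded there by a frog. Let $U(P)$ be the total weight of the toads in $P$. The following bound uses the reply on which the Death Leap Principle is based \cite{ww,than}.

\begin{lemma}\label{leup}
A slide of a toad lowers $U$ by exactly one. Every row $P$ satisfies $P\le U(P)$.
\end{lemma}
\begin{pf}
A slide deletes an initial $\vac$ from the view of the moving toad and changes no other view. This proves the first claim.

Let Left move first in $P-U(P)$. Right answers a slide by using a free move. He answers a jump by sliding the frog that was jumped over:
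\begin{equation}\label{eqpass}
TF\vac\ \to\ \vac FT\ \to\ F\vac T .
\end{equation}
These two moves delete an initial $F\vac$ from one view and change no other view, so they preserve $U$. After each of his answers, the number of his free moves therefore equals the current value of $U$. Hence he always has an answer, and Left loses.
\end{pf}

\begin{lemma}\label{lelow}
Suppose that $P$ has exactly one frog, with $r$ vacancies to its left. For a toad $\tau$, let $v(\tau)$ and $f(\tau)$ be the numbers of vacancies and frogs to its right, and put $S=\sum_\tau\max(v(\tau)-f(\tau),0)$. Then $P\ge S-r$.
\end{lemma}
\begin{pf}
Give Left $r$ free moves and Right $S$ free moves, and let Right start. Suppose that Left at some time has no move. The row then contains neither $T\vac$ nor $TF\vac$. Since there is only one frog, no toad has a vacancy to its right.

The number of vacancies to the right of $\tau$ drops only when $\tau$ moves, and then it drops by one. So $\tau$ has made at least $v(\tau)$ moves, of which at most $f(\tau)$ were jumps. Thus Left has made at least $S$ slides. If she has made $j$ jumps, she has made at least $S+j+r$ moves in all.

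The number of vacancies to the left of the frog drops by one at each move of the frog. It rises only when a toad jumps, and then by one. So Right has made at most $r+j+S$ moves in all. But he has made one move more than Left, a contradiction.
\end{pf}

\subsection{A row with two frogs}

For integers $A,B\ge2$, define
$$G(A,B)=\vac\vac\;T^A\,\vac TF\;T^B\,\vac TF .$$
This row joins two copies of the known position $T^A\vac TF=\{A-1\mid1\}$ (see \cite{than}), and the copies are not independent. If Left wins the vacancy of the second copy, she gains about $A+B$ moves whatever happens in the first. If she loses it, then $A$ moves are still at stake in the first copy. The two leading vacancies are needed only in Section 5.2.

\begin{table}[ht]
\caption{The rows that Right can reach from $G(A,B)$}
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
\textit{Name} & \textit{Row} & $U$ & \textit{Right options}\\\hline
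$G$ & $\vac\vac\,T^A\,\vac TF\,T^B\,\vac TF$ & $A+B$ & $G_1,\ G_2$\\\hline
$G_1$ & $\vac\vac\,T^A\,FT\vac\,T^B\,\vac TF$ & $A+B+2$ & $G_3$\\\hline
$G_2$ & $\vac\vac\,T^A\,\vac TF\,T^B\,FT\vac$ & $A+1$ & $G_3$\\\hline
$G_3$ & $\vac\vac\,T^A\,FT\vac\,T^B\,FT\vac$ & $2$ & none\\\hline
\end{tabular}
\end{center}
\end{table}

\begin{theo}\label{thgadget}
For all $A,B\ge2$,
\begin{equation}\label{eqsand}
\{A+B-4\,\|\,A-1\mid0\}\ \le\ G(A,B)\ \le\ \{A+B-1\,\|\,A\mid2\}.
\end{equation}
Consequently $G(A,B)$ is within $4$ of $\{A+B\,\|\,A\mid0\}$, and $G(2,B)$ is within $4$ of $\{B\mid0\}$.
\end{theo}
\begin{pf}
Since $A,B\ge2$, the lists of Right options in Table 1 are complete. Right has no move in $G_3$, so together with Lemma~\ref{leup} we get $0\le G_3\le2$.

In $G$ and in $G_2$, every move of Left is a slide. By Lemma~\ref{leup}, the Left options of $G$ are at most $A+B-1$, and those of $G_2$ are at most $A$. By (F2) we get $G_2\le\{A\mid2\}$, and then the upper bound in (\ref{eqsand}).

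For the lower bound, let Left slide into the last vacancy in $G$ and in $G_1$, and into the third vacancy in $G_2$. Lemmas~\ref{lewall} and~\ref{lelow} give
\begin{align*}
G&\to\vac\vac T^A\vac TFT^{B-1}\vac\,TTF\ \ge\ \vac\vac T^A\vac TFT^{B-1}\vac\ \ge\ (A+B-1)-3,\\
G_1&\to\vac\vac T^AFT\vac T^{B-1}\vac\,TTF\ \ge\ \vac\vac T^AFT\vac T^{B-1}\vac\ \ge\ (A+B+1)-2,\\
G_2&\to\vac\vac T^{A-1}\vac\,TT\,FT^BFT\vac\ \ge\ \vac\vac T^{A-1}\vac\ =\ A-1 .
\end{align*}
The last two lines and $G_3\ge0$ show that $G_1,G_2\ge\{A-1\mid0\}$. The first line then gives the lower bound in (\ref{eqsand}).

The final claims follow from (F2) and (F3). For $G(2,B)$ we also use $\{1\mid0\}\ge-4$ and $\{2\mid2\}\le4$.
\end{pf}

\section{A Game of Signs}

A \emph{sign game} consists of variables $y_1,\dots,y_N$ with $N$ even, a word $w_1\cdots w_{2N}$ in which every variable occurs exactly twice, and integer coefficients $e_1,\dots,e_{2N}$. The variables receive values in $\{1,-1\}$ in the order $y_1,y_2,\dots$. Left chooses those with odd index, and Right those with even index. Left maximizes and Right minimizes the payoff
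\begin{equation}\label{eqpay}
\Pi(y)=\sum_{j=1}^{2N}e_j\,w_1w_2\cdots w_j .
\end{equation}
We write $V$ for the payoff under optimal play.

As each variable occurs only twice, we need a way to copy variables. The next lemma tests five copies and one linear equation at the same time.

\begin{lemma}\label{leblock}
Let $\epsilon_1,\dots,\epsilon_5,p_1,\dots,p_{10}\in\{1,-1\}$, let $\chi_i=p_1\cdots p_i$, and put
$$g=19+\sum_{i=1}^5(\epsilon_i\chi_{2i-1}-4\chi_{2i}).$$
Then $g$ is even. Moreover, $g=0$ if and only if $p_{2i-1}=p_{2i}$ for all $i$ and $\sum_{i=1}^5\epsilon_ip_{2i}=1$.
\end{lemma}
\begin{pf}
The number $g$ is a sum of six odd numbers. If some $\chi_{2i}=-1$, then $g\ge19-5-12>0$. All the $\chi_{2i}$ equal $1$ exactly when $p_{2i-1}=p_{2i}$ for all $i$. In that case $\chi_{2i-1}=p_{2i}$, and so $g=\sum_i\epsilon_ip_{2i}-1$.
\end{pf}

From now on $\varphi$ is a fully quantified Boolean formula in prenex form, whose matrix is a conjunction of clauses with three literals each. Deciding whether $\varphi$ is true is PSPACE-complete \cite{sm,gj}.

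\begin{theo}\label{thsign}
From $\varphi$ one can construct in polynomial time a sign game with all $|e_j|\le19$, such that $V=0$ if $\varphi$ is true and $V\le-2$ if $\varphi$ is false.
\end{theo}
\begin{pf}
Write $1$ for true and $-1$ for false, and give each clause two new slack variables with values $\pm1$. The clause is satisfied exactly when these can be chosen so that the three literals and the two slack variables have sum $1$. Each clause thus gives an equation with five terms, whose coefficients we call $\epsilon_1,\dots,\epsilon_5\in\{1,-1\}$.

Let $x$ be an original or slack variable with $r$ occurrences in the equations. Introduce copies $x^{(0)},\dots,x^{(r)}$, and represent the $i$th occurrence of $x$ by the two letters $x^{(i-1)}x^{(i)}$. The five occurrences in equation $b$ then give ten letters $p_1,\dots,p_{10}$. With a new variable $z_b$, form the block
$$z_b\;p_1\,p_2\cdots p_9\,p_{10}\;z_b
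\qquad\text{with coefficients}\qquad
19,\ \epsilon_1,\ -4,\ \dots,\ \epsilon_5,\ -4,\ 0 .$$
Concatenate the blocks. So far no letter occurs more than twice.

The copies $x^{(0)}$ of the original variables are chosen first, in the order of the quantifiers, the existential ones by Left and the universal ones by Right. Next Left chooses all other copies, including all copies of the slack variables. Last, Right chooses the $z_b$. Insert dummy variables so that the choices alternate, beginning with Left and ending with Right. Then append letters with coefficient $0$ to the word until every variable occurs twice.

Let $g_b$ be the quantity of Lemma~\ref{leblock} for block $b$, and let $\rho_b$ be the product of the letters before that block. Then $\Pi=\sum_b\rho_bz_bg_b$. Each earlier $z$ occurs twice in $\rho_b$, so $\rho_b$ and $g_b$ depend only on the copies. The best final choices of Right therefore give $\Pi=-\sum_b|g_b|$.

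By Lemma~\ref{leblock}, this is $0$ if the copies of each variable agree and all equations hold, and it is at most $-2$ otherwise. Left can force the first case exactly when $\varphi$ is true.
\end{pf}

\section{A Game with Coins of Small Value}

A \emph{coin position} $C$ is a finite collection of visible coins with positive integer values. A visible coin of value $t$ is either \emph{plain}, or it \emph{covers} one hidden coin of positive integer value $s<t$. The players take turns removing one visible coin, until none remains. If Left takes a covering coin, the hidden coin is discarded. If Right takes it, the hidden coin becomes a visible plain coin. The \emph{score} is the total value taken by Left minus the total value taken by Right. Left maximizes it and Right minimizes it. Let $L(C)$ and $R(C)$ be the optimal scores when Left starts and when Right starts, respectively.

\subsection{The construction}

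Take a sign game, and put $E=\sum_j|e_j|$, $D=E+1$ and $K=4N$. We arrange coins in levels $K,K-1,\dots,1$, as shown in Table 2. Every coin has a \emph{size}, which will determine its value up to a small correction. Level $\ell$ contains one plain visible coin of size $2\ell-1$, its \emph{marker}. Any other coins of the level have size $2\ell$.

\begin{table}[ht]
\caption{The levels, from top to bottom}
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
\textit{Level} & \textit{Name} & \textit{Coins besides the marker}\\\hline
$4N+1-i$, \ $1\le i\le N$ & choice level $i$ & two visible coins, called twins\\\hline
$3N,\dots,2N+1$ & spacing levels & none\\\hline
$2N+1-j$, \ $1\le j\le 2N$ & slot $j$ & one hidden coin\\\hline
\end{tabular}
\end{center}
\end{table}

If $y_i$ occurs in the word at positions $j<j'$, then the first twin of choice level $i$ covers the hidden coin of slot $j$, and the second twin covers that of slot $j'$.

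Put $\eta_j=1$ if $w_j$ is the first occurrence of its variable, and $\eta_j=-1$ otherwise. The value of a coin is $D$ times its size, except that we add the correction
$$d_j=-\eta_1\cdots\eta_j\,e_j$$
to the marker of slot $j$. All values are positive. Call this position $C_0$. Because of the spacing levels, every covering coin satisfies $3s\le2t$, which we use only in Section 6.

The use of a pair of summands for a binary choice follows the earlier reductions for sums \cite{yedwab,moews,wolfe}. The markers are a form of Berlekamp's enriched environment \cite{berlekamp}. Here they have two tasks: they force the order of play, and they record whose turn it is at each slot.

\subsection{The optimal score}

Throughout this subsection Left starts. The player who takes the first coin of a level \emph{opens} it. A complete play of $C_0$ is \emph{regular} if it satisfies three conditions.
\begin{enumerate}
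\item The coins are taken in nonincreasing order of level.
\item On each choice level, the opener gets the marker and one twin, and the other player gets the other twin.
\item In each slot whose hidden coin has become visible, that coin is taken before the marker.
\end{enumerate}
A choice level then takes three moves, so Left opens choice level $i$ exactly when $i$ is odd. A regular play defines signs: put $y_i=1$ if Right gets the first twin of choice level $i$, and $y_i=-1$ otherwise. The hidden coin of slot $j$ becomes visible exactly when $\eta_jw_j=1$.

The \emph{size score} of a play is its score computed with sizes in place of values.

\begin{lemma}\label{lereg}
A regular play has size score $K$ and score $KD+\Pi(y)$.
\end{lemma}
\begin{pf}
Give Left the sign $1$ and Right the sign $-1$. For $0\le\ell\le K$, let $\sigma_\ell$ be the sign of the player to move when the levels above $\ell$ are finished. If one or three coins are taken on level $\ell$, then $\sigma_{\ell-1}=-\sigma_\ell$, and the level contributes $\sigma_\ell(2\ell-1)$ to the size score. If two are taken, then $\sigma_{\ell-1}=\sigma_\ell$, and it contributes $\sigma_\ell$. In both cases the contribution is $\ell\sigma_\ell-(\ell-1)\sigma_{\ell-1}$. The sum over all levels is $K\sigma_K=K$.

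Let $\mu_j$ be the sign of the player who takes the marker of slot $j$, which is the last move in that slot. Exactly $4N$ moves precede slot $1$. The last of them is made by Right, so put $\mu_0=-1$. We have $\mu_j=\mu_{j-1}$ if the hidden coin of slot $j$ is visible, and $\mu_j=-\mu_{j-1}$ otherwise. Thus $\mu_j=\eta_jw_j\mu_{j-1}$, and so
$$\mu_j=-\eta_1\cdots\eta_j\,w_1\cdots w_j .$$
The corrections therefore contribute $\sum_j\mu_jd_j=\Pi(y)$ to the score.
\end{pf}

A player is \emph{greedy} if he always takes a visible coin of largest size.

\begin{lemma}\label{legreedy}
Consider a play of $C_0$ that is not regular. If Left is greedy, its size score is at least $K+2$. If Right is greedy, its size score is at most $K-2$.
\end{lemma}
\begin{pf}
Let $X$ be the greedy player. If $X$ is Right, give him an imaginary first coin of size $2K$. If $X$ moves last, give his opponent an imaginary last coin of size $0$. The play now splits into \emph{rounds} $(c,c')$, in which $X$ takes a coin of size $c$ and the opponent then takes one of size $c'$.

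A hidden coin is smaller than its cover, so $c\ge c'$. The markers are exactly the coins of odd size, and their sizes are distinct. Hence $c-c'$ exceeds the number of markers in the round by a nonnegative even integer. Let $\Delta$ be the sum of these excesses over all rounds. All $K$ markers are taken, so $\sum(c-c')=K+\Delta$. The size score is therefore $K+\Delta$ if $X$ is Left, and $2K-(K+\Delta)=K-\Delta$ if $X$ is Right.

It remains to show that a play with $\Delta=0$ is regular. In such a play every round satisfies
\begin{equation}\label{eqtight}
c'\ge c-1\ \text{ if $c$ is even},\qquad c'\ge c-2\ \text{ if $c$ is odd}.
\end{equation}
We use descending induction on $\ell$. Suppose that the levels above $\ell$ have been played regularly and that nothing else has been taken. Level $\ell$ now consists of its marker and zero, one or two visible coins of even size, and no further coin of this level can appear. By (\ref{eqtight}):

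\begin{itemize}
\item[$(*)$] Whenever $X$ takes an even coin of level $\ell$, another coin of this level must remain, and the opponent must take one at once.
\end{itemize}

Suppose first that $X$ is to move. With no even coin, he takes the marker. With one even coin, he takes it, and the opponent takes the marker by $(*)$. With two, he takes a twin, and the opponent replies on the same level. If that reply were the marker, $X$ would take the second twin and violate $(*)$. So the reply is the second twin, and $X$ takes the marker.

Suppose next that the opponent is to move. The preceding coin of $X$ has size at least $2\ell+1$, unless $\ell=K$ and it is the imaginary coin of size $2K$. In either case (\ref{eqtight}) forces the opponent to take a coin of level $\ell$. With no even coin, this finishes the level. With one even coin, he cannot take the marker, since $X$ would take the even coin and violate $(*)$. So he takes the even coin, and $X$ takes the marker. With two even coins, $X$ takes a twin on the second move of the level, and by $(*)$ the opponent takes the remaining coin. The opponent thus gets the marker and one twin.

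In every case level $\ell$ is played regularly.
\end{pf}

\begin{lemma}\label{lescore}
$L(C_0)=KD+V$.
\end{lemma}
\begin{pf}
We show that either player $X$ can secure a score at least as good for him as $KD+V$. Let $X$ be greedy, and let him break ties as follows. Suppose that he opens choice level $i$ after regular play on the higher levels. Then $y_1,\dots,y_{i-1}$ are known, and $y_i$ belongs to him in the sign game. He takes the twin that, in a regular play, gives $y_i$ the value prescribed by his optimal strategy in the sign game. He breaks other ties arbitrarily.

If the resulting play is regular, the claim follows from Lemma~\ref{lereg}. Otherwise Lemma~\ref{legreedy} applies. The corrections change the score by at most $E$, so the score differs from $KD$ in favor of $X$ by at least $2D-E>E\ge|V|$.
\end{pf}

\subsection{From scores to sums of games}

For a coin position $C$, let $\Gamma(C)$ be the sum with one term for each visible coin. The term is $\{t\mid-t\}$ for a plain coin of value $t$, and $\{t\,\|\,-t+s\mid-t-s\}$ for a coin of value $t$ that covers one of value $s$. The next lemma is the usual relation between scores and stops \cite{siegel}, and we include its short proof.

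\begin{lemma}\label{lestop}
For every coin position $C$ and every number $x$ the following hold.
\begin{itemize}
\item[(a)] If $x<L(C)$ then $\Gamma(C)\not\le x$. If $x>R(C)$ then $\Gamma(C)\not\ge x$.
\item[(b)] If $x>L(C)$ then $\Gamma(C)\le x$. If $x<R(C)$ then $\Gamma(C)\ge x$.
\end{itemize}
\end{lemma}
\begin{pf}
A starting player who always takes a most valuable coin collects at least as much as the opponent. Hence $R(C)\le0\le L(C)$.

We use induction on the total number of coins. The empty position is trivial. By (F3), the Left options of $\Gamma(C)$ have the values $t+\Gamma(C')$ and the Right options have the values $-t+\Gamma(C')$, where the player takes a coin of value $t$ and leaves $C'$. Also $L(C)=\max(t+R(C'))$ over the moves of Left, and $R(C)=\min(-t+L(C'))$ over the moves of Right.

If $x<L(C)$, some move of Left has $x-t<R(C')$. By induction the corresponding option is at least $x$, so $\Gamma(C)\not\le x$ by (F1). The other half of (a) is symmetric.

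If $x>L(C)$, every move of Left has $x-t>R(C')$, so by induction no Left option is at least $x$. A Right option $x^R$ of the canonical form of $x$ is a number with $x^R>x>R(C)$, so $\Gamma(C)\not\ge x^R$ by (a). Now (F1) gives $\Gamma(C)\le x$. The other half of (b) is symmetric.
\end{pf}

Let $MC$ denote $C$ with all values multiplied by $M$. The results of this section are collected in the following theorem.

\begin{theo}\label{thsum}
From $\varphi$ one can construct in polynomial time a coin position $C_0$ and a positive integer $\theta$, with all numbers written in unary and with $3s\le 2t$ for every covering coin, such that for every integer $M\ge1$,
\begin{align*}
\varphi\text{ true}&\quad\Longrightarrow\quad\Gamma(MC_0)-M\theta\not\le M-1,\\
\varphi\text{ false}&\quad\Longrightarrow\quad\Gamma(MC_0)-M\theta\le-(M-1).
\end{align*}
In particular, deciding the winner of a sum of an integer and of games $\{a\mid b\}$ and $\{a\,\|\,b\mid c\}$ is PSPACE-complete, even when all the leaves are integers written in unary.
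\end{theo}
\begin{pf}
Build $C_0$ from the sign game of Theorem~\ref{thsign}, and put $\theta=KD-1$. As $E\le38N$, the number $\theta$ and all coin values are $O(N^2)$. By Lemma~\ref{lescore}, $L(MC_0)$ equals $M\theta+M$ if $\varphi$ is true, and is at most $M\theta-M$ if $\varphi$ is false. Lemma~\ref{lestop} gives the two implications, and $M=1$ gives the hardness claim. With unary leaves every play has polynomial length, so the game tree can be searched in polynomial space.
\end{pf}

\section{The Complexity of the General Game}

\subsection{Assembling the row}

Let $C_0$ and $\theta$ be as in Theorem~\ref{thsum}. Let $k$ be the number of visible coins, and let $W$ be the total value of all coins, visible and hidden. Given an integer $h\ge0$, put
$$M=4k+1+h,\qquad Y=M(W+\theta).$$
For each visible coin of $C_0$, of value $t$, take the row
$$
\begin{cases}
G(2,\,2Mt)&\text{if the coin is plain},\\
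G(2Ms,\,M(2t-s))&\text{if it covers a coin of value }s.
\end{cases}
$$
Call these rows $P_1,\dots,P_k$, and define
\begin{equation}\label{eqrow}
Z=TTFF\;P_1\;TTFF\;P_2\cdots P_k\;TTFF,\qquad Q=\vac\,T^\alpha\;Z\;F^\beta\,\vac\,F^Y .
\end{equation}
The exponents $\alpha,\beta\ge0$ do not affect the value of $Q$. We fix them in Section 5.2.

\begin{lemma}\label{legap}
If $\varphi$ is true, then Left wins $Q-h$ moving first. If $\varphi$ is false, then Left loses $Q+h$ moving first.
\end{lemma}
\begin{pf}
Since $\vac T^\alpha=0$ and $F^\beta\vac F^Y=-Y$, Lemma~\ref{lewall} gives $Q=P_1+\dots+P_k-Y$. By Theorem~\ref{thgadget} and (F3), the row of a plain coin is within $4$ of
$$\{2Mt\mid0\}=\{Mt\mid-Mt\}+Mt,$$
and the row of a covering coin is within $4$ of
$$\{M(2t+s)\,\|\,2Ms\mid0\}=\{Mt\,\|\,-Mt+Ms\mid-Mt-Ms\}+M(t+s).$$
The added integers have sum $MW$. Hence $Q$ is within $4k$ of $\Gamma(MC_0)-M\theta$.

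If $Q\le h$, then $\Gamma(MC_0)-M\theta\le h+4k=M-1$, and Theorem~\ref{thsum} excludes this when $\varphi$ is true. If $\varphi$ is false, then $Q\le-(M-1)+4k=-h$.
\end{pf}

\subsection{Reaching the row from an initial state}

Many rows can never occur in a game that begins at an initial state. Our rows can. The row $Z$ has $v=4k$ vacancies and $v+2$ frogs. Let $a$ be its number of toads.

\begin{lemma}\label{lereach}
One can compute $\alpha,\beta=O(av+v^2)$ such that $Q$ is reached from an initial state by legal alternating moves, with Left moving first and with Left to move at $Q$.
\end{lemma}
\begin{pf}
We first reach $Z$ from $T^a\vac^vF^{v+2}$ without regard to turns. Write $P_i=G(A_i,B_i)$, and let products denote concatenation. Then
$$Z=T\cdot\prod_{i=1}^k\bigl(T\,FF\vac\vac\;T^{A_i}\,\vac TF\;T^{B_i}\,\vac TF\;T\bigr)\cdot TFF .$$
At most $v^2$ slides of frogs lead from $T^a\vac^vF^{v+2}$ to $T^a(F\vac)^vFF$. The two moves in (\ref{eqpass}) carry a toad across one pair $F\vac$. So at most $2av$ further moves produce any prescribed interleaving of the toads with these $v$ pairs. In particular they produce
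$$T\cdot\prod_{i=1}^k\bigl(T\,(F\vac)(F\vac)\;T^{A_i+2}\,(F\vac)\;T^{B_i+1}\,(F\vac)\bigr)\cdot TFF .$$
In each factor, apply $F\vac F\vac\to FF\vac\vac$ to the first two pairs, and apply $TTF\vac\to T\vac FT\to\vac TFT$ at each of the other two. The result is $Z$. Let $q_L$ and $q_R$ be the numbers of moves of Left and of Right in this whole sequence. Then $q_L+q_R\le v^2+2av+5k$.

To make the moves alternate, put $p=a+v+2$ and start from
$$T^{p+q_R}\,\vac^{v+2}\,F^{p+q_L+Y}.$$
A \emph{waiting move} of Left is a slide into the leftmost vacancy, and a waiting move of Right is a slide into the rightmost vacancy. After $p$ waiting moves by each player the row is
$$T^{q_R}\,\vac\,T^p\,\vac^v\,F^p\,\vac\,F^{q_L+Y},$$
which contains $T^a\vac^vF^{v+2}$ in its middle. For each move of the sequence above, both players now take one turn. The owner of the move makes it in the middle part, and the other player makes a waiting move. Left waits $q_R$ times and Right waits $q_L$ times. The final row is $Q$, with $\alpha=p+q_R-a$ and $\beta=p+q_L-v-2$.
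\end{pf}

We can now state the main result.

\begin{theo}\label{thmain}
Given a row of Toads and Frogs, written out square by square, it is PSPACE-complete to decide whether Left wins moving first.

Moreover, fix $0<\varepsilon<1$, and consider only rows $Q$ of length $n$ that have at most $n^\varepsilon$ vacancies and arise, with Left to move, by alternating play from an initial state. It is PSPACE-hard to distinguish the following two cases.
\begin{enumerate}
\item Left wins moving first, even if Right is given $\lfloor n^{1-\varepsilon}\rfloor$ free moves.
\item Left loses moving first, even if she is given $\lfloor n^{1-\varepsilon}\rfloor$ free moves.
\end{enumerate}
\end{theo}
\begin{pf}
Every move advances a checker, so a play has at most $n^2$ moves. A backtracking search of the game tree therefore needs only polynomial space.

Let $r\ge2$ be the length of $\varphi$. The numbers $k$, $W$ and $\theta$ are bounded by polynomials in $r$, and $a$ and $Y$ are at most $h+1$ times such a polynomial. By Lemma~\ref{lereach} there is an absolute constant $c$ such that $Q$ has at most $r^c$ vacancies and its length satisfies
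$$h<n\le(h+1)r^c .$$
The row is computable in time polynomial in $r$ and $h$. Lemma~\ref{legap} with $h=0$ gives PSPACE-hardness.

For the second statement, fix an integer $d\ge(c+1)/\varepsilon$ and take $h=r^d$. The reduction is still polynomial. We have $n\le r^{d+c+1}$, so $n^{1-\varepsilon}\le r^d=h$, and also $r^c\le h^\varepsilon\le n^\varepsilon$. Lemmas~\ref{legap} and~\ref{lereach} now give the claim.
\end{pf}

\section{Amazons on a Single Row}

Theorem~\ref{thsum} does not depend on the rules of the checkers game, and we give one more application of it. In Amazons on a row, each square is empty ($\vac$), is burnt, or holds an amazon $\aL$ of Left or $\aR$ of Right. A player moves one of his amazons one or more squares in one direction through empty squares. It then shoots an arrow in the same manner, in either direction, and the square where the arrow lands is burnt. The square just vacated counts as empty. A player who cannot move loses. Burnt squares split a row into a sum.

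\begin{lemma}\label{leamazon}
For $a\ge b\ge2$,
$$\aL\,\vac^b\,\aR=\{b-1\mid1-b\},\qquad \aR\,\vac^a\,\aL\,\vac^b\,\aR=\{a+b-1\,\|\,b-a\mid2-a-b\}.$$
\end{lemma}
\begin{pf}
Each move uses up one empty square, so a row with $r$ empty squares has value between $-r$ and $r$. An amazon next to a gap of $r$ empty squares can \emph{claim} it by moving to its far end and burning the starting square. Its owner then has $r-1$ moves in reserve, each consisting of one step back and a shot at the square just left. The opponent cannot enter the gap while the amazon is used in this way.

In $\aL\vac^b\aR$ all options lie between $1-b$ and $b-1$, and each player attains the favorable bound by claiming the gap. This proves the first formula.

In the second row, every Left option is at most $a+b-1$. Left attains this value by moving next to the right-hand $\aR$ and burning the square next to the left-hand $\aR$. By claiming the gap of length $a$, Right obtains an option that is at most
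$$1-a+\{b-1\mid1-b\}=\{b-a\mid2-a-b\}.$$
Conversely, any move of Right leaves one of the two gaps untouched. If Left claims it, she has at least $b-1$ moves in reserve, and at most $a-1$ empty squares remain elsewhere. So she has a reply worth at least $b-a$. A second move of Right instead leaves $a+b-2$ empty squares, and hence a value at least $2-a-b$. By (F2), every Right option is at least $\{b-a\mid2-a-b\}$. One more use of (F2), in both directions, gives the second formula.
\end{pf}

\begin{theo}\label{thamazon}
Deciding the winner of Amazons on a $1\times n$ board, with any number of amazons and burnt squares, is PSPACE-complete.
\end{theo}
\begin{pf}
A play has at most $n$ moves, so the problem is in PSPACE. Take $C_0$ and $\theta$ from Theorem~\ref{thsum}, let $k$ be the number of visible coins, and put $M=2k+2$.

Represent a plain coin by $\aL\vac^{Mt}\aR$, which is within $1$ of $\{Mt\mid-Mt\}$. Represent a covering coin by $\aR\vac^a\aL\vac^b\aR$ with $a=M(t-s/2)$ and $b=Ms$. We have $a\ge b$ because $3s\le2t$. By Lemma~\ref{leamazon}, this row is within $2$ of
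$$\{a+b\,\|\,b-a\mid-a-b\}=\{Mt\,\|\,-Mt+Ms\mid-Mt-Ms\}+Ms/2 .$$
Add the row $\aR\vac^Y=-Y$, where $Y=M\theta+\sum Ms/2$ and the sum is over the hidden coins. Join all these rows, separated by burnt squares. The result has polynomial length and is within $2k$ of $\Gamma(MC_0)-M\theta$. Since $2k\le M-1$, Theorem~\ref{thsum} shows that Left wins it moving first exactly when $\varphi$ is true.
\end{pf}

\section{Concluding Remarks}

We have shown that Toads and Frogs is PSPACE-complete. Unless $\mathrm{P}=\mathrm{PSPACE}$, the efficient solution known for one vacancy has no counterpart for general rows, even for rows that occur in legal play. Section 2 showed that each part of our row is easy to evaluate to within four moves. All of the difficulty lies in choosing the part in which to move, and Sections 3 and 4 showed that this choice is hard even when the stakes are polynomially bounded.

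Our rows have at most $n^\varepsilon$ vacancies, but their number is unbounded. We do not know whether the game can be solved in polynomial time for every fixed number of vacancies. Our theorem also does not evaluate the initial states themselves. In particular it does not address Erickson's conjecture \cite{erickson,than} that $T^a\vac^bF^a$ is infinitesimal whenever $(a,b)\ne(3,2)$.

\end{document}
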